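# On consistency of Gibbs-type priors when part of the sample is observed indirectly

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper describes the large-sample behaviour of the posterior under a Gibbs-type prior when some draws from a continuous distribution are recorded exactly and the others only through noise or censoring. A Gibbs-type prior is the law $Q$ of a discrete random probability measure $\tilde p$ on a space $\mathbb X$. It is specified by a type $\sigma<1$, a prior guess $P^*$ and an array of weights $V_{n,k}$, and it is used in the model

$$(1)\qquad X_i\mid\tilde p\overset{i.i.d.}{\sim}\tilde p,\qquad \tilde p\sim Q.$$

As in Diaconis and Freedman (1986), we suppose that the $X_i$ are really i.i.d. from some $P_0$. The posterior is *consistent* if it converges weakly to the point mass at $P_0$, almost surely (a.s.).

De Blasi et al. (2012, 2013) studied (1) with exact data. For continuous $P_0$ they showed that, if the predictive probability of a new value tends to $\alpha$, the posterior concentrates at

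$$(2)\qquad \alpha P^*+(1-\alpha)P_0 .$$

Their examples with $\sigma=-1$ cover all of $[0,1]$. Poisson mixing gives consistency, while the prior of Gnedin (2010) gives $\alpha=1$ and so ignores the data. The two-parameter Poisson–Dirichlet prior with $\sigma>0$ has $\alpha=\sigma$ (James, 2008; Jang et al., 2010; Franssen and van der Vaart, 2022), and Linero (2026) treats mixtures of Dirichlet processes. De Blasi et al. (2012) contrast such failures with mixture models, where the $X_i$ are seen only through a kernel and the same priors usually estimate densities consistently.

We ask what happens when one sample contains both kinds of observation. This is the case for right-censored lifetimes, and for measurement error studies with a validation subsample. Under right censoring, consistency is known for the Dirichlet process (Ghosh and Ramamoorthi, 1995), and Kim and Lee (2001) give conditions and counterexamples for neutral to the right priors. Those priors are conjugate for censored data. We know of no corresponding result for the Gibbs class.

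We assume that $\mathbb X$ is compact, which allows $[0,\infty]$, and that $P_0$ and $P^*$ are continuous with full support. The value $x$ is recorded exactly with probability $e(x)$, positive $P_0$-a.s., and otherwise through a bounded kernel with a mild continuity property. Section 2 gives the details. Under these assumptions we prove the following in Section 3.

- For every type, and all weights that allow samples without ties, the posterior accumulates on the solutions of a one-parameter family of nonlinear equations. This family replaces the segment (2).
- A prior that is consistent for exact continuous data remains consistent if and only if $\sigma=0$ or $e$ is $P_0$-a.s. constant.
- The two-parameter prior with $0<\sigma<1$ is consistent if and only if $P^*\propto e^{1-\sigma}P_0$. Under censoring it therefore fails even when the prior guess is exactly right.

In Section 4 we revisit the three examples of De Blasi et al. (2012) under right censoring. Their consistent prior now converges to an explicit wrong survival curve. Gnedin's prior can be forced to react to the data, and we find the exact threshold for this when the censoring probability is at most one half. Section 5 contains the proofs.

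We write $(x)_r$ for the rising factorial, $M(g)=\int g\,\mathrm dM$, and $gM$ for the measure with density $g$ relative to $M$. On the half-line, $\bar M(t)=M(t,\infty]$. Finally $\phi(w)=(1-w^\sigma)/\sigma$, read as $-\log w$ if $\sigma=0$.

## 2. Gibbs-type priors and indirect observations

Under a Gibbs-type prior (Gnedin and Pitman, 2006), a given partition of the sample into $k$ blocks of sizes $n_1,\dots,n_k$ has probability $V_{n,k}\prod_i(1-\sigma)_{n_i-1}$, where $V_{n,k}=(n-\sigma k)V_{n+1,k}+V_{n+1,k+1}$. The blocks receive independent labels from $P^*$. We assume $V_{n,n}>0$ for all $n$, so that samples without ties are possible.

Let $O$ be the set of the $K$ distinct values in $X_1,\dots,X_n$, let $n_x$ be their frequencies, and put $N=\sum_{x\in O}(n_x-\sigma)\delta_x$. Then

$$(3)\qquad \mathbb P(X_{n+1}\in\cdot\mid X_1,\dots,X_n)=a_{n,K}P^*+\frac{V_{n+1,K}}{V_{n,K}}N,\qquad a_{n,K}=\frac{V_{n+1,K+1}}{V_{n,K}}.$$

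We always use the version of the posterior determined by (3).

To describe the recording, let $\nu$ be a $\sigma$-finite measure on a Polish space $\mathbb Y$, and let $f:\mathbb X\times\mathbb Y\to[0,1]$ be measurable with $e(x):=1-\int f(x,y)\nu(\mathrm dy)\ge0$. Given $X_i=x$, we see $x$ itself with probability $e(x)$. Otherwise we see a point of $\mathbb Y$, with sub-probability law $f(x,y)\nu(\mathrm dy)$. We know which case occurred. Write $f_y=f(\cdot,y)$. The exact and indirect records have sub-distributions

$$H^1=eP_0,\qquad H^0(\mathrm dy)=P_0(f_y)\,\nu(\mathrm dy),$$

with masses $u$ and $q=1-u$. The following conditions are in force throughout.

(R1) $\mathbb X$ is a compact metric space, $P_0$ and $P^*$ are continuous with support $\mathbb X$, and $e>0$ $P_0$-a.s.

(R2) For every $x$, the function $f$ is jointly continuous at $(x,y)$ for $\nu$-almost every $y$.

By Fubini's theorem, for $H^0$-a.e. $y$ the function $f_y$ is bounded away from zero on some open set. Hence $M(f_y)>0$ $H^0$-a.e. for every measure $M$ with full support.

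Given exact records $x_1,\dots,x_k$ and indirect records $y_1,\dots,y_m$, with $k+m=n$, the posterior is proportional to

$$Q(\mathrm dp\mid x_1,\dots,x_k)\prod_{j=1}^m p(f_{y_j}).$$

It involves neither $e$ nor $\nu$. We extend it to the hidden values $U_1,\dots,U_m$ behind the $y_j$. As in data augmentation (Tanner and Wong, 1987), the joint posterior has two simple conditionals.

(F1) Given $\tilde p$, the $U_j$ are independent, with laws $f_{y_j}\tilde p/\tilde p(f_{y_j})$.

(F2) Given the $U_j$, the law of $\tilde p$ is its posterior for the complete sample $(x_1,\dots,x_k,U_1,\dots,U_m)$.

From now on $O$, $K$ and $N$ refer to the complete sample. We set

$$R=\tilde p(O^c),\qquad \beta=\frac{1-R}{1-\sigma K/n},\qquad \lambda_n=\frac R\beta .$$

Thus $\lambda_n$ is a rescaled odds of discovering a new value.

## 3. Consistency with indirect observations

Let $\lambda\in[0,\infty)$. For a finite measure $M$ on $\mathbb X$ with $M(f_y)>0$ $H^0$-a.e., put

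$$(4)\qquad w(x)=1-\int\frac{f(x,y)}{M(f_y)}\,H^0(\mathrm dy).$$

We call $M$ a *$\lambda$-solution* if $w\ge0$ everywhere, $w>0$ $P^*$-a.s. in case $\lambda>0$, and

$$(5)\qquad wM=(1-\sigma)H^1+\lambda\,w^\sigma P^* .$$

For $\sigma=\lambda=0$ this is the population form of the self-consistency equation of Efron (1967) and Turnbull (1976), and $w\ge0$ is the gradient condition of Lindsay (1983).

**Proposition 1** *For each $\lambda\in[0,\infty)$ a $\lambda$-solution exists. All $\lambda$-solutions have the same function $w=w_\lambda$, the same integrals $M(f_y)$ for $H^0$-a.e. $y$, and the same restriction to $\{w_\lambda>0\}$. Their total mass is $\lambda+1-\sigma\kappa(\lambda)$, where $\kappa(0)=u$ and*

$$\kappa(\lambda)=u+\lambda\int\phi(w_\lambda)\,\mathrm dP^*\in[u,1],\qquad\lambda>0.$$

*The ratio $\kappa(\lambda)/\lambda$ is strictly decreasing.*

Let $\mathcal S_\lambda$ be the set of $\lambda$-solutions normalized to mass one, and put $\mathcal S_\infty=\{P^*\}$ and $\kappa(\infty)=1$. The set $\mathcal S_\lambda$ has a single element, written $P^{(\lambda)}$, if $w_\lambda$ vanishes at no more than one point, or if the integrals $M(f_y)$ identify $M$. Put

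$$\alpha(\lambda)=\frac{\lambda}{\lambda+1-\sigma\kappa(\lambda)},\qquad\alpha(\infty)=1.$$

With exact data only, $w=1$ and $P^{(\lambda)}$ is (2) with $\alpha=\alpha(\lambda)$.

To select $\lambda$ we use the following version of the assumption of De Blasi et al. (2012).

(A) There is a function $a$ such that $a_{n,K_n}\to a(\kappa)$ whenever $K_n/n\to\kappa\in(0,1]$.

**Theorem 1** *The following holds for almost every data sequence.*

*(i) For any weights, even weights that change with $n$, every weak limit point of the posterior laws of $(\tilde p,\lambda_n,K/n)$ is concentrated on*

$$\{(P,\lambda,\kappa(\lambda)):\ \lambda\in[0,\infty],\ P\in\mathcal S_\lambda\}.$$

*(ii) If the weights are fixed and satisfy* (A)*, the only values of $\lambda$ that occur are roots of*

$$(6)\qquad \alpha(\lambda)=a(\kappa(\lambda)).$$

The weights can therefore affect the limit only through the choice of $\lambda$. Equation (5) also shows where a new bias comes from. An exact record carries weight $1-\sigma$, whereas an indirect record enters (4) with weight one.

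By (2) and (3), a prior is consistent for exact data from a continuous $P_0\ne P^*$ if and only if $a_{n,n}\to0$. The next theorem says when this property survives. Convergence of $\lambda_n$ is in posterior probability, a.s.

**Theorem 2** *(i) If $a_{n,n}\to0$, then $\lambda_n\to0$. The posterior is consistent if and only if $\sigma=0$ or $e$ is $P_0$-a.s. constant.*

*(ii) For the two-parameter prior with $0<\sigma<1$, $\lambda_n$ tends to the unique positive root of $\lambda=\sigma\kappa(\lambda)$. The posterior is consistent if and only if $P^*\propto e^{1-\sigma}P_0$.*

*(iii) Let $\sigma\neq0$ and let $e$ not be $P_0$-a.s. constant. Whatever the weights, consistency at $P_0\ne P^*$ requires that, for some $c,\lambda>0$,*

$$(7)\qquad (c-1+\sigma e)P_0=\lambda\Big(1-\frac{1-e}{c}\Big)^{\sigma}P^*.$$

*(iv) A Gibbs-type prior is consistent for all $P_0$ and all recording mechanisms satisfying* (R1) *and* (R2) *if and only if $\sigma=0$ and $a_{n,n}\to0$.*

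Priors of type zero are mixtures of Dirichlet processes over the total mass. Part (iv) thus excludes every Gibbs-type prior outside that class.

## 4. Illustration

The first three examples concern right censoring. Take $\mathbb X=[0,\infty]$, $\mathbb Y=[0,\infty)$ and $f(x,c)=1\{x>c\}$. Let $\nu=G$ be a continuous censoring distribution with $\bar G(t)>0$ for all finite $t$. Then $e=\bar G$ is not constant, $0<q<1$, and (R2) holds. Bounded follow-up is excluded by (R1). Put $H=H^0+H^1$, so that $\bar H=\bar P_0\bar G$.

Here $w_\lambda$ is continuous and nonincreasing, and by (5) it is positive $H^1$-a.e. It is therefore positive on $[0,\infty)$, and each $\mathcal S_\lambda$ is a single point.

The three priors have $\sigma=-1$, with a mixing distribution $\pi$ on the number of species. We put

$$D(\lambda)=\frac{\lambda\{1-\kappa(\lambda)\}}{\kappa(\lambda)^2}.$$

**Example 1** The prior of Gnedin (2010), with parameter $\gamma\in(0,1)$, has

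$$(8)\qquad V_{n,k}=\frac{(k-1)!\,(1-\gamma)_{k-1}(\gamma)_{n-k}}{(n-1)!\,(1+\gamma)_{n-1}}.$$

Condition (A) holds with $a(\kappa)=\kappa^2$. The roots of (6) are $\lambda=\infty$ and the solutions of $D(\lambda)=1$. With exact continuous data the posterior always collapses on $P^*$. Under censoring the relevant quantity is

$$\Delta=2\int_0^\infty\frac{\bar P_0(c)^2\,\bar G(c)}{\bar P^*(c)}\,G(\mathrm dc)\in(0,\infty].$$

**Proposition 2** *Consider the prior (8) under right censoring as above. The following holds a.s.*

*(i) If $\Delta>1$, no limit point of the posterior has an atom at $P^*$.*

*(ii) Let $q\le1/2$. If $\Delta\le1$, the posterior concentrates at $P^*$. If $\Delta>1$, it concentrates at $P^{(\lambda)}\neq P^*$, where $\lambda$ is the unique solution of $D(\lambda)=1$.*

For instance, let $P_0$, $G$ and $P^*$ be exponential with rates $r_0$, $r_1\le r_0$ and $r^*$. Then $\Delta=2r_1/(2r_1+2r_0-r^*)$, read as $\infty$ if the denominator is not positive. The posterior collapses on the prior guess exactly when $r^*\le2r_0$. This threshold does not depend on $r_1$. So if the guessed mean lifetime is less than half the true one, an arbitrarily small amount of censoring moves the limit off $P^*$. We do not settle the case $q>1/2$, $\Delta\le1$.

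**Example 2** Poisson mixing has $a_{n,n}\to0$ (De Blasi et al., 2012, Example 2), so Theorem 2(i) gives the limit $P^{(0)}$. We compute this limit for general $\sigma$. By (4) and (5) with $\lambda=0$,

$$\mathrm d(w\bar M)=-(1-\sigma)\,\mathrm dH^1-\mathrm dH^0,\qquad w(0)\bar M(0)=1-\sigma u.$$

Hence $w\bar M=(1-\sigma)\bar H^1+\bar H^0$. Dividing (5) by this function gives

$$\bar P^{(0)}(t)=\exp\Big\{-\int_0^t\frac{1-\sigma}{1-\sigma\rho(s)}\,\frac{P_0(\mathrm ds)}{\bar P_0(s)}\Big\},\qquad \rho=\frac{\bar H^1}{\bar H}.$$

This is the limit of a Kaplan–Meier estimator in which every death is counted $1-\sigma$ times. If the lifetime and censoring hazards are proportional, then $\rho\equiv u$. With Poisson mixing and half of the sample censored, the hazard is then overestimated by one third, whatever the prior guess.

**Example 3** Let $\pi(j)=(1-\eta)\eta^{j-1}$, with $0<\eta<1$. Given $n$ and $K$, the posterior probabilities of $j+1$ and $j$ species are in the ratio

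$$\frac{\eta\,j(j+1)}{(j+1-K)(j+n)},\qquad j\ge K.$$

Let $K/n\to\kappa$, and let $t_\kappa>\kappa$ be the positive root of $\eta t^2=(t-\kappa)(t+1)$. For each $\epsilon>0$ and large $n$, the ratio exceeds a constant greater than one when $j/n\le t_\kappa-\epsilon$. It is below a constant less than one when $j/n\ge t_\kappa+\epsilon$. So the number $J$ of species satisfies $J/n\to t_\kappa$.

Since $a_{n,K}=\mathbb E\{(J-K)/(J+n)\}$, condition (A) holds with $a(\kappa)=(t_\kappa-\kappa)/(t_\kappa+1)\in(0,1)$. Equation (6) becomes $\lambda+\kappa(\lambda)=t_{\kappa(\lambda)}$, that is,

$$D(\lambda)+(1-\eta)\Big(1+\frac{\lambda}{\kappa(\lambda)}\Big)^2=1 .$$

If $q\le1/2$, the left side is strictly increasing, by Proposition 1 and Lemma 2 below. The posterior then concentrates at $P^{(\lambda)}$ for the unique root. Formally, $\eta=1$ gives the equation of Example 1 and $\eta=0$ gives $\lambda=0$.

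**Example 4** Let $\mathbb X$ be a compact interval. Record each $X_i$ exactly with probability $u\in(0,1)$, and otherwise add a standard normal error. Then $e\equiv u$, and the integrals $M(f_y)$ identify $M$. By Theorem 2, Poisson mixing is consistent. The two-parameter prior with $0<\sigma<1$ instead converges to a wrong limit at every $P_0\ne P^*$ satisfying (R1), however small the validation fraction $u$. By identifiability, it also misestimates the density of the noisy observations.

## 5. Proofs

We fix a data sequence for which the $x_i$ are distinct, $P^*(f_{y_j})>0$ for all $j$, and

$$H^1_n:=\frac1n\sum_i\delta_{x_i}\to H^1,\qquad H^0_n:=\frac1n\sum_j\delta_{y_j}\to H^0$$

weakly. Almost every sequence has these properties. By (R2) and Fatou's lemma, any function of the form (4) is upper semicontinuous. In particular, it is nonnegative everywhere as soon as it is nonnegative on a dense set.

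**Lemma 1** *Condition on a complete sample of size $n$. Let $g$ take values in $[0,1]$, possibly depending on the sample. With $C$ depending only on $\sigma$,*

$$\mathbb E\{\tilde p(g1_O)-\beta N(g)/n\}^2\le \frac Cn,\qquad \mathbb E\{\tilde p(g1_{O^c})-RP^*(g)\}^2\le \frac Cn,$$

*and $\mathbb E\,\tilde p\{x\}^2\le Cn_x^2/n^2$ for $x\in O$. Moreover,*

$$\mathbb ER=a_{n,K},\qquad |\mathbb ER^2-a_{n,K}a_{n+1,K+1}|\le C/n,\qquad a_{n+1,K}\le a_{n,K}.$$

*Proof.* Put $\tau_i=V_{n+2,K+i}/V_{n,K}$ and $|N|=n-\sigma K\ge n\min(1,1-\sigma)$. Two steps of (3) give, for bounded $g$,

$$\mathbb E\,\tilde p(g1_O)^2=\tau_0\{N(g)^2+N(g^2)\},\qquad \mathbb E\,\tilde p(g1_{O^c})^2=\tau_2P^*(g)^2+(1-\sigma)\tau_1P^*(g^2),$$

and $\mathbb E\{R(1-R)\}=\tau_1|N|$. Thus $\tau_0\le|N|^{-2}$ and $\tau_1\le|N|^{-1}$.

Apply the first identity to $g-N(g)/|N|$ and to $1_{\{x\}}$. Apply the second to $g-P^*(g)$ and to $1$. This gives all the claims except the last, which follows from $a_{n+1,K}=\mathbb E\{R(1-R)\}/\mathbb E(1-R)\le\mathbb ER$. ∎

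**Proof of Proposition 1, except existence.** By (5), a $\lambda$-solution has $w>0$ $H^1$-a.e. and

$$(9)\qquad M=(1-\sigma)w^{-1}H^1+\lambda w^{\sigma-1}P^*+M^s,$$

where $M^s$ is carried by $\{w=0\}$. By Fubini's theorem, $M(1-w)=q$. Adding the total mass of (5) gives $M(\mathbb X)=\lambda+1-\sigma\kappa(\lambda)$. The function $\phi$ is convex, with $\phi(1)=0$ and $\phi'(w)=-w^{\sigma-1}$. So $0\le\phi(w)\le(1-w)w^{\sigma-1}$, and $u\le\kappa(\lambda)\le u+q=1$.

Let $M_i$ be a $\lambda_i$-solution for $i=1,2$, with $\lambda_i>0$, and put $\Psi_i=P^*(\phi(w_i))$. By (4),

$$I:=\int(w_1-w_2)\,\mathrm d(M_1-M_2)=\int\frac{\{M_1(f_y)-M_2(f_y)\}^2}{M_1(f_y)M_2(f_y)}\,H^0(\mathrm dy)\ge0.$$

Insert (9) on the left. The $H^1$ terms contribute $(1-\sigma)\int(w_1-w_2)(w_1^{-1}-w_2^{-1})\,\mathrm dH^1\le0$. The terms $M_i^s$ contribute $-M_1^s(w_2)-M_2^s(w_1)\le0$. For the $P^*$ terms, use $(w_1-w_2)w_1^{\sigma-1}\le\phi(w_2)-\phi(w_1)$ and its symmetric version. We obtain

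$$0\le I\le(\lambda_1-\lambda_2)(\Psi_2-\Psi_1).$$

If $\lambda_1=\lambda_2$, then $I=0$. This also holds when both are zero, since the $P^*$ terms are then absent. So $M_1(f_y)=M_2(f_y)$ $H^0$-a.e., hence $w_1=w_2$, and (9) gives the remaining uniqueness claims. The inequality also shows that $\Psi(\lambda)=P^*(\phi(w_\lambda))$ is nonincreasing. Hence $\kappa(\lambda)/\lambda=u/\lambda+\Psi(\lambda)$ is strictly decreasing. ∎

**Proof of Theorem 1.** We extract equations from both (F1) and (F2), pass to the limit and solve. No bound will depend on the weights.

For $r\ge0$, let $O_r$ be the set of points outside $\{x_1,\dots,x_k\}$ that are taken by exactly $r$ of the $U_j$. In particular $O_0=O^c$. Put

$$E^n=\frac1n\sum_j\delta_{U_j},\qquad \mu^n_r=\frac1n\sum_{x\in O_r}\delta_x\quad(r\ge1),\qquad \pi^n_r=1_{O_r}\tilde p\quad(r\ge0).$$

The vector $(R,\beta,K/n,\tilde p,E^n,(\mu^n_r),(\pi^n_r))$ lies in a compact metrizable space. Take any subsequence along which it converges in law. By Skorokhod's theorem we may treat the convergence as almost sure, with limit $(R,\beta,\kappa,P,E,(\mu_r),(\pi_r))$.

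*Step 1: conditioning on the complete sample.* Put $\mu=\sum_r\mu_r$. Since $\sum_{r>s}\mu_r^n(\mathbb X)\le1/s$, we have $\sum_r\mu_r^n\to\mu$ and $\kappa=u+\mu(\mathbb X)$. Also $N/n=(1-\sigma)H_n^1+E^n-\sigma\sum_r\mu_r^n$. By (F2) and Lemma 1, applied to a countable dense set of continuous functions,

$$(10)\qquad P=RP^*+\beta\{(1-\sigma)H^1+E-\sigma\mu\},$$

$$(11)\qquad \pi_0=RP^*,\qquad \pi_r=\beta(r-\sigma)\mu_r\quad(r\ge1).$$

Now $E\ge\mu$ and $R+\beta(1-\sigma\kappa)=1$. So (10) shows that $P$ has full support, and $P(f_y)>0$ $H^0$-a.e.

*Step 2: conditioning on $\tilde p$.* We claim that

$$(12)\qquad E=\psi P,\qquad (r+1)\mu_{r+1}=\psi\pi_r\quad(r\ge0),\qquad\text{where }\ \psi(x)=\int\frac{f(x,y)}{P(f_y)}H^0(\mathrm dy).$$

Fix $r\ge0$, $\delta>0$ and a continuous $g:\mathbb X\to[0,1]$. Define

$$\omega_j=\frac{\tilde p(f_{y_j})}{\tilde p(f_{y_j})\vee\delta},\qquad \psi_n^\delta(x)=\int\frac{f(x,y)}{\tilde p(f_y)\vee\delta}H_n^0(\mathrm dy)\le\frac1\delta,\qquad \epsilon_n^\delta=\frac1n\sum_j(1-\omega_j).$$

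By (F1), given $\tilde p$ the average $n^{-1}\sum_j\omega_jg(U_j)$ has mean $\tilde p(g\psi_n^\delta)$ and variance at most $1/n$. It differs from $E^n(g)$ by at most $\epsilon_n^\delta$.

For the second identity in (12), we compare

$$A=\frac1n\sum_j\omega_jg(U_j)1\{U_j\in O_{r+1}\}\qquad\text{and}\qquad B=\pi_r^n(g\psi_n^\delta).$$

The variable $A$ is within $\epsilon_n^\delta$ of $(r+1)\mu^n_{r+1}(g)$. Let $O_r^j$ be the set $O_r$ computed without $U_j$. Then $U_j\in O_{r+1}$ if and only if $U_j\in O_r^j$, so

$$\mathbb E(A\mid\tilde p)=\frac1n\sum_j\frac{\mathbb E\{\tilde p(gf_{y_j}1_{O_r^j})\mid\tilde p\}}{\tilde p(f_{y_j})\vee\delta}.$$

The same formula with $O_r$ in place of $O_r^j$ gives $\mathbb E(B\mid\tilde p)$. The two sets differ at most at the point $U_j$, and only if its frequency is at most $r+1$. Put

$$W_j=\tilde p\{U_j\}\,1\{n_{U_j}\le r+1\}.$$

By (F2) and Lemma 1, $\mathbb EW_j^2\le C(r+1)^2/n^2$. The conditional means of $A$ and $B$ differ by at most $(n\delta)^{-1}\sum_j\mathbb E(W_j\mid\tilde p)$.

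Deleting $U_j$ changes $A$ by at most $(r+1)/n$, and $B$ by at most $W_j/\delta$. Given $\tilde p$, apply the Efron–Stein inequality in the form $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$, where $F_j$ is any function of the independent variables other than the $j$-th. Together these bounds give $\mathbb E(A-B)^2=O(1/n)$.

We now pass to the limit. By (R2) and Fubini's theorem, for $H^0$-a.e. $y$ the function $f$ is continuous at $(x,y)$ for $P$-a.e. $x$, and hence for $\pi_r$-a.e. $x$. For such $y$ and any $y'_n\to y$,

$$\tilde p(gf_{y'_n})\to P(gf_y),\qquad \tilde p(f_{y'_n})\to P(f_y),\qquad \pi_r^n(gf_{y'_n})\to\pi_r(gf_y).$$

Let $\psi^\delta$ be $\psi$ with denominator $P(f_y)\vee\delta$, and put $\epsilon^\delta=\int(1-P(f_y)/\delta)^+H^0(\mathrm dy)$. The extended continuous mapping theorem, applied to $H_n^0\to H^0$, yields

$$|E(g)-P(g\psi^\delta)|\le\epsilon^\delta,\qquad |(r+1)\mu_{r+1}(g)-\pi_r(g\psi^\delta)|\le\epsilon^\delta .$$

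As $\delta\downarrow0$, we have $\psi^\delta\uparrow\psi$, and $\epsilon^\delta\to0$ by Step 1. This proves (12).

*Step 3: solving the equations.* The limit of $\lambda_n$ is $\lambda=R/\beta\in[0,\infty]$. If $\beta=0$, then $R=1$ and $P=P^*$. In that case $\mu_1=\psi P^*$ has mass $q$, so $\kappa=1$, as required.

Let $\beta>0$, and put $M=P/\beta$ and $w=1-\beta\psi$. These are related by (4). Equations (11) and (12) give, by induction,

$$\mu_r=\lambda\,\frac{(1-\sigma)_{r-1}}{r!}\,(\beta\psi)^rP^*,\qquad r\ge1.$$

If $\lambda=0$, then $\mu=0$. If $\lambda>0$, then $\beta\psi<1$ $P^*$-a.s., because $\sum_rr\mu_r(\mathbb X)\le1$ while $\sum_r(1-\sigma)_{r-1}t^r/(r-1)!$ diverges for $t\ge1$. Summing the binomial series then gives $\mu=\lambda\phi(w)P^*$.

Substituting $\mu$ and $E=\psi P$ in (10), we obtain

$$wM=(1-\sigma)H^1+\lambda\{1-\sigma\phi(w)\}P^*,$$

which is (5). It forces $w>0$ $H^1$-a.e., and so $w\ge0$ everywhere. Thus $M$ is a $\lambda$-solution, $\kappa=\kappa(\lambda)$ and $R=\lambda/M(\mathbb X)=\alpha(\lambda)$. This proves (i).

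Under (A), both $a_{n,K}$ and $a_{n+1,K+1}$ tend to $a(\kappa)$. Lemma 1 then gives $\mathbb E(R-a_{n,K})^2\to0$ along the subsequence. In the limit $R=a(\kappa)$, which is (6). ∎

**Existence in Proposition 1.** For $z>0$, let $\tilde\xi$ be the completely random measure with intensity

$$\frac{z}{\Gamma(1-\sigma)}\,s^{-1-\sigma}\exp(-s)\,\mathrm ds\,P^*(\mathrm dx).$$

Its total mass $T$ has mean $z$ and variance $(1-\sigma)z$. Let $Q_{n,z}$ be the law of $\tilde\xi/T$ after tilting by $T^n$, and let $\zeta_b$ denote an independent gamma variable with shape $b$.

The Palm formula, used as in James et al. (2009), shows that $Q_{n,z}$ is of Gibbs type, with weights

$$V_{n',K}=z^K\,\mathbb E(T+\zeta_{n'-\sigma K})^{n-n'}/\mathbb ET^n.$$

In particular $V_{n,K}\propto z^K$. The same formula shows that, given a complete sample of size $n$, the odds $R/(1-R)$ has the law of $T/\zeta_{n-\sigma K}$.

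Taking $z=1+n\lambda$, we get $\lambda_n\to\lambda$ in probability. The proof of Theorem 1(i), which did not use existence, now produces a $\lambda$-solution. It also shows that, under these priors,

$$(13)\qquad K/n\to\kappa(\lambda)\quad\text{in posterior probability.}\qquad∎$$

**Proof of Theorem 2.** Consider $M=cP_0$ with $c>0$. If $f$ is positive and continuous at $(x,y)$, then $P_0(f_y)>0$. Hence (4) gives $w=1-(1-e)/c$, and (5) reduces to (7). If such an $M$ is a $\lambda$-solution, then $w>0$ $P_0$-a.s. Proposition 1 then shows that $\mathcal S_\lambda=\{P_0\}$.

(i) By Lemma 1, $a_{n,K}\le a_{K,K}$. Since $K\ge k\to\infty$, we get $\mathbb ER\to0$ and $\lambda_n\to0$. For $\lambda=0$, equation (7) says that $\sigma e=1-c$ $P_0$-a.s., so the stated condition is necessary. Conversely, suppose that $\sigma e$ is a.s. constant, and take $c=1-\sigma u$. Then $w=(1-\sigma)e/c>0$ $P_0$-a.s., so $w\ge0$ everywhere and $cP_0$ is a $0$-solution. Theorem 1 gives consistency.

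(ii) Here $a_{n,K}=(\theta+\sigma K)/(\theta+n)$, so $a(\kappa)=\sigma\kappa\in(0,1)$. Equation (6) excludes $\lambda=0$ and $\lambda=\infty$. It reduces to $\lambda=\sigma\kappa(\lambda)$, which is equivalent to $M(\mathbb X)=1$. There is at most one root by Proposition 1, and at least one because limit points exist.

Consistency therefore requires (7) with $c=1$, that is, $\sigma eP_0=\lambda e^\sigma P^*$ with $e>0$ $P^*$-a.s. Hence $P^*\propto e^{1-\sigma}P_0$. Conversely, this proportionality makes $P_0$ a $\lambda$-solution of mass one for some $\lambda>0$, and that $\lambda$ must be the root.

(iii) Consistency implies $P_0\in\mathcal S_\lambda$ for some $\lambda$. The value $\infty$ is excluded by $P_0\neq P^*$, and the value $0$ by the argument in (i).

(iv) Sufficiency follows from (i). For necessity, $f\equiv0$ and $P_0\ne P^*$ give $a_{n,n}\to0$. Next let $\mathbb Y$ be a single point and $f=1-e$, with $e$ continuous, positive and not constant. Part (i) gives $\sigma=0$. ∎

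In the rest of the paper $\sigma=-1$ and the data are right-censored as in Section 4. Put $v(\lambda)=1-\kappa(\lambda)$ and $h(t)=\int_0^tH^0(\mathrm dc)/\bar P^*(c)$. By Fubini's theorem, $\Delta=2H(h)$.

**Lemma 2** *For $0<\lambda<\infty$,*

$$(14)\qquad v(\lambda)=2H(1-w_\lambda)>0.$$

*As $\lambda\to\infty$, we have $v(\lambda)\to0$ and $\lambda v(\lambda)\to\Delta$. If $q\le1/2$, then $D$ is strictly increasing.*

*Proof.* Integrating $1-w$ against (5) gives $M(w(1-w))=2H^1(1-w)+\kappa(\lambda)-u$. On the other hand, $w(0)=1$ and $\mathrm dw=-\mathrm dH^0/\bar M$, so

$$M(w(1-w))=\int\bar M\,(1-2w)\,\mathrm dw=H^0(2w-1).$$

These two identities prove (14).

By (9), $M\ge\lambda P^*$, and $M(\mathbb X)\le\lambda+2$. Hence $\bar P^*\le\bar M/\lambda\le\bar P^*+2/\lambda$, and

$$\int_0^t\frac{H^0(\mathrm dc)}{\bar P^*(c)+2/\lambda}\le\lambda\{1-w_\lambda(t)\}\le h(t).$$

The two limits follow from (14) by dominated and monotone convergence.

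For the monotonicity we use real zeros, in the manner of Harper (1967). Let $L=K-k$. Its posterior probabilities are proportional to $V_{n,k+l}\,b_l$, where $b_l$ does not depend on the weights.

Order the censoring times as $c_1\ge\dots\ge c_m$ and insert the $U_j$ in this order. Suppose that $l$ new values have appeared before step $j$. Another new value contributes the factor $\bar P^*(c_j)$. All earlier $U$'s exceed $c_j$, so the ties contribute in total $d_j+l$, where $d_j=2\#\{i:x_i>c_j\}+j-1$. Thus $\sum_lb_lz^l=B_m(z)$, where $B_0=1$ and

$$B_j(z)=\{\bar P^*(c_j)z+d_j\}B_{j-1}(z)+zB_{j-1}'(z).$$

If $B_{j-1}$ has zeros $-s_i\le0$, then

$$\frac{B_j(z)}{B_{j-1}(z)}=\bar P^*(c_j)z+d_j+\sum_i\frac{z}{z+s_i}$$

has positive imaginary part in the upper half-plane. So $B_j$ has only real zeros, and these are nonpositive because its coefficients are nonnegative. By induction, $B_m$ has $m$ zeros $-s_i\le0$.

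Under $Q_{n,z}$, the variable $L$ is therefore a sum of independent Bernoulli variables with means $z/(z+s_i)$. Let $\varrho$ be a weak limit point on $[0,\infty]$ of $n^{-1}\sum_i\delta_{s_i/n}$. It has mass $q$, and (13) gives

$$\ell(\lambda):=\kappa(\lambda)-u=\int\frac{\lambda}{\lambda+s}\,\varrho(\mathrm ds).$$

Since $v=q-\ell$ is positive and tends to zero, $\varrho$ charges $(0,\infty)$ and does not charge $\infty$. So $\ell$ is strictly increasing, with values in $(0,q)$. Moreover,

$$\frac{\lambda v}{\ell}=\frac{q}{\int(\lambda+s)^{-1}\varrho(\mathrm ds)}-\lambda$$

has nonnegative derivative, by the Cauchy–Schwarz inequality. Finally,

$$D=\frac{\lambda v}{\ell}\cdot\frac{\ell}{(u+\ell)^2},$$

and the last factor is strictly increasing in $\ell$ on $(0,u]$. This interval contains $(0,q)$ when $q\le1/2$. ∎

**Proof of Proposition 2.** Suppose that $\Delta>1$. We first exclude the root $\lambda=\infty$.

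By Lemma 2, choose $\lambda_0$ with $\lambda_0v(\lambda_0)>1$. Let $l_0-1$ be a mode of $L$ under $Q_{n,z}$, with $z=1+n\lambda_0$. A mode of a sum of independent Bernoulli variables is within one of the mean (Darroch, 1964). So (13) gives

$$i_0:=m-l_0=n\{v(\lambda_0)+o(1)\},\qquad b_{l_0-1}/b_{l_0}\ge z.$$

Since $B_m$ has real zeros, Newton's inequalities show that $(m-l+1)b_{l-1}/b_l$ is nondecreasing in $l$. Hence there is $\epsilon>0$ such that, for large $n$, this quantity is at least $(1+\epsilon)n^2$ for all $l_0\le l\le m$.

Under the prior (8), for $i=m-l\le i_0$, it follows that

$$\frac{\mathbb P(L=l-1)}{\mathbb P(L=l)}=\frac{b_{l-1}}{b_l}\,\frac{\gamma+i}{(k+l-1)(k+l-1-\gamma)}\ge(1+\epsilon)\frac{\gamma+i}{1+i}.$$

The factors $(\gamma+i)/(1+i)$ are less than one, and their product over $0\le i<i_0$ is at least $\gamma/n$. Therefore

$$\mathbb P(L=m-i)\le\gamma^{-1}n(1+\epsilon)^{-(i_0-i)},\qquad i\le i_0,$$

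and $\mathbb P(n-K\le i_0/2)\to0$. No limit point can have $\kappa=1$, so only solutions of $D(\lambda)=1$ occur.

For such a $\lambda$, suppose that $P^{(\lambda)}=P^*$. Then $M=cP^*$ with $c=\lambda+1+\kappa$, and $1-w=h/c$. By (14),

$$\Delta=c(1-\kappa)=\kappa^2D(\lambda)+1-\kappa^2=1,$$

a contradiction. This proves (i).

If $q\le1/2$, Lemma 2 shows that $D$ increases strictly to $\Delta$. When $\Delta\le1$, the only root of (6) is therefore $\infty$. When $\Delta>1$, there is at most one finite root, and by the argument above it carries every limit point. Theorem 1 gives (ii). ∎

## ABSTRACT

We study Gibbs-type priors of any type $\sigma<1$ that allow samples without ties, when a value $x$ is recorded exactly with probability $e(x)>0$ and otherwise through a bounded, almost everywhere continuous kernel. The sample space is compact, and both the true distribution $P_0$ and the prior guess $P^*$ are continuous with full support. The posterior accumulates on the solutions of a one-parameter family of nonlinear self-consistency equations. A prior that is consistent for exact continuous data remains consistent if and only if $\sigma=0$ or $e$ is almost surely constant. The two-parameter Poisson–Dirichlet prior of positive type is consistent if and only if $P^*\propto e^{1-\sigma}P_0$. For continuous right censoring with unbounded follow-up and censoring probability at most one half, we find the exact condition under which Gnedin's prior collapses on its prior guess.
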